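# The Price of Flexible Personalisation in Federated $\mathcal X$-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalised federated $\mathcal X$-armed bandit, each client optimises a mixture of its local objective and the global objective. When the mixing weight is fixed and public, regret $\widetilde{\mathcal O}(T^{(d+2)/(d+3)})$ is attainable, where $d$ is the near-optimality dimension. This paper determines the cost of letting the weight change between rounds, or of keeping it private. The minimax regret becomes $\widetilde\Theta(T^{(s+2)/(s+3)})$. Under the usual local smoothness assumption, $s=d+\frac12$. For Lipschitz objectives there is a phase transition: $s=d+\frac12$ when $d\ge\frac12$, and $s=\frac12(d+\sqrt{d^2+4d})$ when $0<d<\frac12$. At $d=0$ the Lipschitz regret is $T^{2/3}e^{\Theta(\sqrt{\log T})}$. If the weights have $k$ degrees of freedom, then $s=d+k/2$ under local smoothness, whereas Lipschitz objectives have $s=\sqrt{dk}+\Theta(d)$ once $k>2d$. One algorithm attains all the upper bounds, with logarithmically many communication rounds and without transmitting any weight. The same effective dimensions govern contextual $\mathcal X$-armed bandits whose rewards are affine in the context.

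## 1 Introduction

The right amount of personalisation is rarely known before learning starts. A hospital tuning a dose may lean on population evidence for one patient and on local evidence for the next. The owner of a device may change its settings daily, and may not wish to disclose them. Such users need a system that learns the whole trade-off between local and global performance.

Arabzadeh, Grant and Leslie (2024) model this trade-off in the $\mathcal X$-armed bandit. Client $m$ maximises $\alpha\mu_m+(1-\alpha)\mu$, where $\mu_m$ is its local objective and $\mu$ is the average over all clients. Their algorithm PF-XAB has regret $\widetilde{\mathcal O}(T^{(d+2)/(d+3)})$. The freedom to choose $\alpha$ is the main attraction of the model, yet PF-XAB requires the choice to be made once, in public, before the first round. It then discards every region that is poor for that value of $\alpha$.

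We ask what it costs to keep the choice open. At its core the question is geometric: *if every mixture has few near-optimal arms, how many arms can be near-optimal for some mixture?* Discretising a $k$-dimensional set of weights bounds the dimension of this set of arms by $d+k$. We show that this bound is never tight. For Lipschitz objectives the answer does not even grow linearly in $k$.

### 1.1 Personalised and Multi-Objective Bandits

Mixed objectives over finitely many arms were introduced by Shi, Shen and Yang (2021). Réda, Vakili and Kaufmann (2022) and Shidani and Vakili (2024) allow general weights, which remain fixed and known. Li et al. (2022, 2024) treat purely global and purely local objectives in the $\mathcal X$-armed bandit. Salgia, Vakili and Zhao (2023) obtain optimal rates for mixed objectives in kernel classes. Their method explores the entire domain, so its regret depends on the ambient dimension. Near-optimality bounds avoid that dependence for a single objective (Kleinberg, Slivkins and Upfal, 2008; Bubeck et al., 2011; Potfer and Perchet, 2026).

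Changing weights appear in multi-objective optimisation (Paria, Kandasamy and Póczos, 2019) and in reinforcement learning (Wu, Braverman and Yang, 2021). They can also be viewed as contexts. Contextual zooming (Slivkins, 2014) then pays for the dimension of the set of near-optimal context–arm pairs, which lies between $k$ and $d+k$. Turğay, Öner and Tekin (2018) give a Pareto version. Both take the dimension of the joint near-optimal set as given, whereas we derive the relevant dimension from $d$ and $k$.

Some of our ingredients are classical. The exponent $k/2$ is that of polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975) and, for $k=1$, of approximate solution paths (Giesen et al., 2012). We obtain it through the map of Minty (1962). Planar convex bodies with fractal extreme points or curvature are studied in Hilbert geometry (Berck, Bernig and Vernicos, 2010; Cristina and Merlin, 2016), and our hard instances use a convex function of this kind. To our knowledge, the Lipschitz covering bounds, the entropy inequality behind them, and the regret lower bounds are new.

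### 1.2 Main Contributions

1. We show that the minimax regret under flexible personalisation has exponent $(s+2)/(s+3)$, with $s$ given in the table below. The parameter $\alpha$ corresponds to $k=1$, and this case is settled for every $d$. Only the last row leaves a gap.

   | Smoothness | Range | Effective dimension $s$ |
   |---|---|---|
   | Local | all $d,k$ | $d+k/2$ |
   | Lipschitz | $d\ge k/2$ | $d+k/2$ |
   | Lipschitz | $k=1$, $0<d<1/2$ | $(d+\sqrt{d^2+4d})/2$ |
   | Lipschitz | $d=0$, all $k$ | $0$, with a regret factor $e^{\Theta(\sqrt{\log T})}$ |
   | Lipschitz | $k\ge2$, $0<d<k/2$ | between $\sqrt{dk}+d/2$ and $\sqrt{dk}+d$ |

2. We give an algorithm, Flex-XAB, that attains the upper bounds without knowing $d$. Its messages do not depend on the weights that clients use. The lower bounds allow unlimited communication, and they also hold for weights that are fixed but private.
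3. We prove the corresponding bounds, with exponent $(s+1)/(s+2)$, for a single learner whose rewards are affine in a $k$-dimensional context.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for cardinality and for the Euclidean norm. Implicit constants, including the powers of logarithms in $\widetilde{\mathcal O}$, may depend on the fixed parameters of the problem, among them the number of clients. They never depend on the horizon, the scale or the objectives.

### 2.1 Problem Formulation

**Clients and local models.** There are $M\ge2$ clients with local objectives $\mu_1,\dots,\mu_M:\mathcal X\to[0,1]$. In round $t\in[T]$, client $m$ plays $x_{m,t}\in\mathcal X$ and observes a fresh reward in $[0,1]$ with mean $\mu_m(x_{m,t})$. Clients communicate through a server.

**The flexible personalised model.** For a probability vector $w$ on $[M]$, put
$$\mu_w=\sum_{n}w(n)\mu_n,\qquad \Delta_w(x)=\max_{y\in\mathcal X}\mu_w(y)-\mu_w(x).$$
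We assume that the maximum is attained. Client $m$ has a known *menu* $W_m$, which is a nonempty compact convex set of such vectors. At the start of round $t$ it is handed a weight $w_{m,t}\in W_m$, taken from an arbitrary sequence fixed in advance. Let
$$W=\bigcup_m W_m,\qquad k=\max_m\dim W_m\ge1 .$$
Leaving $\alpha$ free in the model of Arabzadeh et al. gives $W_m=\{\alpha e_m+(1-\alpha)\mathbf 1/M:\alpha\in[0,1]\}$, so $k=1$. Unrestricted weights give $k=M-1$.

**Privacy.** An algorithm is *weight-private* if, on every instance, the law of each client's actions does not depend on the weights of the other clients.

### 2.2 Performance Measure

Each action is judged by the weight in force when it is taken:
$$R(T)=\sum_{t=1}^T\sum_{m=1}^M\Delta_{w_{m,t}}(x_{m,t}).$$

### 2.3 Hierarchical Partitioning of Search Space

All parties share a tree of subsets of $\mathcal X$, called nodes. The root, at depth $0$, is $\mathcal X$. Each node $\mathcal P$ is partitioned into at most $K\ge2$ children and has a representative point $x_{\mathcal P}\in\mathcal P$. Let $N_h(Y)$ be the number of depth-$h$ nodes that meet $Y\subseteq\mathcal X$. Then $N_{h+1}(Y)\le KN_h(Y)$.

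### 2.4 Assumptions

Fix $\nu>0$, $\rho\in(0,1)$, $C\ge1$ and $d\ge0$.

**Assumption 2.1 (Local Smoothness).** For all $w\in W$ and all $x,y$ in a common depth-$h$ node,
$$\Delta_w(y)\le\Delta_w(x)+\max\{\Delta_w(x),\nu\rho^h\}.$$

**Assumption 2.2 (Near-optimality Dimension).** For all $w\in W$ and $h\ge0$, $N_h(\{\Delta_w\le\rho^h\})\le C\rho^{-dh}$.

Some results use the following stronger form of Assumption 2.1.

**Assumption 2.3 (Lipschitz Objectives).** For all $m$ and all $x,y$ in a common depth-$h$ node, $|\mu_m(x)-\mu_m(y)|\le\nu\rho^h$.

*Remark 2.4.* Assumption 2.1 is the weak Lipschitz condition of Bubeck et al. (2011), written for nodes. Arabzadeh et al. state it for the local objectives and apply it to the mixtures. We impose it on the mixtures directly. Assumption 2.2 concerns one mixture at a time, with a constant that is uniform over the menus.

For $\lambda\ge1$, Assumption 2.2 gives
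$$N_h(\{\Delta_w\le\lambda\rho^h\})\le CK\lambda^{\log K/\log(1/\rho)}\rho^{-dh}.\tag{1}$$
To see this, let $q=\lceil\log\lambda/\log(1/\rho)\rceil$, apply the assumption at depth $h-q$, and multiply by $K^q$. If $h<q$, use $N_h\le K^q$.

## 3 Algorithm and Analysis

### 3.1 The Flex-XAB Algorithm

Like PF-XAB, the algorithm eliminates nodes in phases. It differs in keeping a node whenever *some* admissible weight makes it competitive. It also stops exploring as soon as another phase would cost more than it could save.

**Algorithm 1 (Flex-XAB).** Let $n_h=\lceil\nu^{-2}\rho^{-2h}\log(2MT)\rceil$. Start with $h=0$ and $\mathcal A_0=\{\mathcal X\}$. While $|\mathcal A_h|\,n_h\le(1-\rho)\rho^hT$, run phase $h$:

1. Each client plays $x_{\mathcal P}$ exactly $n_h$ times for every $\mathcal P\in\mathcal A_h$, and reports the empirical means $\hat\mu_m(\mathcal P)$.
2. The server forms $\hat\mu_w=\sum_nw(n)\hat\mu_n$. A node $\mathcal P\in\mathcal A_h$ *survives* if, for some $w\in W$,
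$$\hat\mu_w(\mathcal P)\ge\max_{\mathcal P'\in\mathcal A_h}\hat\mu_w(\mathcal P')-3\nu\rho^h.\tag{2}$$
3. The server broadcasts the means and the set $\mathcal A_{h+1}$ of children of surviving nodes. Increase $h$ by one.

Let $H$ be the first phase that is not run. In each remaining round, client $m$ plays the representative of a node of $\mathcal A_{H-1}$ that maximises $\hat\mu_{w_{m,t}}$. If $H=0$, it plays arbitrarily.

The phases last at most $\sum_h(1-\rho)\rho^hT=T$ rounds in total, and $H=\mathcal O(\log T)$. The algorithm is weight-private. For each menu, test (2) is a convex feasibility problem.

### 3.2 Theoretical Analysis

We begin with two standard facts about elimination, which are proved in Appendix A.1.

**Lemma 3.1 (High Probability Event).** With probability at least $1-1/(2MT)$, every estimate computed in every phase $h$ satisfies $|\hat\mu_m(\mathcal P)-\mu_m(x_{\mathcal P})|\le\nu\rho^h$.

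**Lemma 3.2 (Quality of Surviving Nodes).** Under Assumption 2.1 and on this event, any $\mathcal P\in\mathcal A_h$ and $w\in W$ that satisfy (2) have $\Delta_w(x_{\mathcal P})\le6\nu\rho^h$.

The main task is to count the survivors. Fix a client $m$ and define
$$Z_m(\varepsilon)=\{x:\Delta_w(x)\le\varepsilon\text{ for some }w\in W_m\},\qquad U_h=N_h(Z_m(\rho^h)).$$
Our lower and upper exponents for Lipschitz objectives are
$$s_-=\min\Big\{d+\frac k2,\ \frac{d+\sqrt{d^2+4dk}}2\Big\},\qquad
s_+=\begin{cases}s_-,&k=1,\\ d+\min\{k/2,\sqrt{dk}\},&k\ge2.\end{cases}$$
Both equal $d+k/2$ when $d\ge k/2$. Otherwise $\sqrt{dk}+d/2\le s_-\le s_+\le\sqrt{dk}+d$.

Choose orthonormal coordinates $\theta\in\mathbb R^k$ on the affine hull of $W_m$, centred at some $w^0\in W_m$ and padded with zeros if necessary. We index objectives and gaps by $\theta$. Then
$$\mu_\theta=\mu_{w^0}+\langle\theta,g\rangle,\qquad |\theta|\le\sqrt2,\qquad |g(x)|\le\sqrt M .$$
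Under Assumption 2.3, $|g(x)-g(y)|\le L\rho^t$ within each depth-$t$ node, where $L=\nu\sqrt M$.

Fix $h\ge1$, and write $\varepsilon=\rho^h$ and $Z=Z_m(\varepsilon)$. For each $x\in Z$, choose a *witness* $\theta(x)$ in the menu with $\Delta_{\theta(x)}(x)\le\varepsilon$.

**Lemma 3.3 (Exchange of Weights).** For $x\in Z$, $y\in\mathcal X$ and $\theta$ in the menu,
$$\Delta_\theta(x)\le\Delta_\theta(y)+\varepsilon+\langle\theta(x)-\theta,\ g(x)-g(y)\rangle .$$

*Proof.* We have $\Delta_\theta(x)-\Delta_\theta(y)=\mu_{\theta(x)}(y)-\mu_{\theta(x)}(x)+\langle\theta(x)-\theta,g(x)-g(y)\rangle$. The first difference on the right is at most $\varepsilon$. ∎

The error is a product of two displacements. A large move of the arm is harmless when its witness barely moves, and conversely. The next lemma combines such moves across all scales and charges them to a single near-optimal set.

Pick one point of $Z$ in each of the $U_h$ depth-$h$ nodes that meet $Z$, and let $X$ be uniform on these points. Let $[x]_t$ be the depth-$t$ node containing $x$. Let $q_b(x)$ be the dyadic cube with side in $(\rho^b/2,\rho^b]$ that contains $\theta(x)$. These cubes are nested as $b$ increases. With $\mathbb H$ denoting Shannon entropy, put
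$$\Lambda=\log(1/\rho),\qquad \varphi(t,b)=\mathbb H\big([X]_{t+1}\mid[X]_t,\ q_b(X)\big).$$
The quantity $\varphi(t,b)$ is nonincreasing in $b$.

**Lemma 3.4 (Entropy across Scales).** Under Assumptions 2.2 and 2.3, there is $\xi=\mathcal O(\log(h+2))$ such that, for all $1\le\tau\le h$,
$$\sum_{t=0}^{\tau-1}\varphi(t,\tau-t)\le d\tau\Lambda+\xi .$$

*Proof.* Define a Markov chain $Y_0,\dots,Y_\tau$. Let $Y_0$ have the law of $X$. Draw $Y_{t+1}$ from the law of $X$ conditioned on
$$[X]_t=[Y_t]_t\quad\text{and}\quad q_{\tau-t}(X)=q_{\tau-t}(Y_t).$$
By induction, each $Y_t$ has the law of $X$. Successive steps preserve ever smaller nodes and ever larger cubes, so
$$[Y_\tau]_t=[Y_t]_t,\qquad q_{\tau-t}(Y_{t+1})=q_{\tau-t}(Y_0).$$

Put $\theta=\theta(Y_0)$. Then $|\theta(Y_{t+1})-\theta|\le\sqrt k\rho^{\tau-t}$ and $|g(Y_{t+1})-g(Y_t)|\le L\rho^t$. Lemma 3.3 and $\varepsilon\le\rho^\tau$ give
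$$\Delta_\theta(Y_{t+1})\le\Delta_\theta(Y_t)+(1+\sqrt kL)\rho^\tau .$$
Hence $\Delta_\theta(Y_\tau)\le(\tau+1)(1+\sqrt kL)\rho^\tau$. Given $Y_0$, the number of possible values of $[Y_\tau]_\tau$ is therefore bounded by (1), and
$$\mathbb H([Y_\tau]_\tau\mid Y_0)\le d\tau\Lambda+\xi.$$

On the other hand, by the chain rule, and because conditioning reduces entropy,
$$\begin{aligned}\mathbb H([Y_\tau]_\tau\mid Y_0)&=\sum_{t=0}^{\tau-1}\mathbb H([Y_{t+1}]_{t+1}\mid[Y_t]_t,Y_0)\\&\ge\sum_{t=0}^{\tau-1}\mathbb H([Y_{t+1}]_{t+1}\mid Y_0,\dots,Y_t)=\sum_{t=0}^{\tau-1}\varphi(t,\tau-t).\qquad∎\end{aligned}$$

**Theorem 3.5 (Size of the Near-optimal Region).** Suppose that Assumption 2.2 holds.

- (i) $U_h=\mathcal O(\rho^{-(d+k/2)h})$.
- (ii) If Assumption 2.3 holds and $d>0$, then $U_h\le(h+2)^{\mathcal O(1)}\rho^{-s_+h}$.
- (iii) If Assumption 2.3 holds and $d=0$, then $U_h\le e^{\mathcal O(\sqrt h)}$.

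*Proof.* **Part (i).** Call $x_1,\dots,x_n\in Z$ *spread* if
$$\langle\theta(x_i)-\theta(x_j),\ g(x_i)-g(x_j)\rangle>\varepsilon\quad\text{for all }i\ne j.$$
Since $|u+v|^2\ge4\langle u,v\rangle$, the points $\theta(x_i)+g(x_i)$ are then $2\sqrt\varepsilon$-separated in a bounded subset of $\mathbb R^k$. Thus $n=\mathcal O(\varepsilon^{-k/2})$.

Take a maximal spread family. By maximality and Lemma 3.3, each $x\in Z$ has $\Delta_{\theta(x_i)}(x)\le3\varepsilon$ for some $i$. By (1),
$$U_h=\mathcal O(n\rho^{-dh}).\tag{3}$$
This proves (i).

**Part (ii), $k=1$.** Order the maximal spread family so that $\theta(x_i)$ increases. Then $g(x_i)$ increases too. For any $t\le h$, the set $g(Z)$ is covered by $U_t$ intervals of length $L\rho^t$.

Call $i<n$ *long* if $g(x_{i+1})-g(x_i)>L\rho^t$. Each covering interval contains $g(x_i)$ for at most one long $i$, so there are at most $U_t$ long indices. Every other $i<n$ has $\theta(x_{i+1})-\theta(x_i)>\rho^{h-t}/L$, so there are $\mathcal O(\rho^{t-h})$ of them. Now (3) gives
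$$U_h=\mathcal O\big(\rho^{-dh}(U_t+\rho^{t-h})\big).$$

Let $s=(d+\sqrt{d^2+4d})/2>0$, which satisfies $s=d+s/(1+s)$. Take $t=\lfloor h/(1+s)\rfloor$. The quantities $V_h=\rho^{sh}U_h$ then obey $V_h\le c(1+V_t)$ for a constant $c$, and $V_0=1$. The recursion reaches $0$ in $\mathcal O(\log(h+2))$ steps, so $V_h\le(h+2)^{\mathcal O(1)}$. Together with (i), this proves the claim.

**Part (ii), $k\ge2$.** We have $\mathbb H([X]_h)=\log U_h$ and $\mathbb H(q_b(X))\le kb\Lambda+\mathcal O(1)$. For every $b\ge1$, the chain rule therefore gives
$$\log U_h\le kb\Lambda+\mathcal O(1)+\sum_{t=0}^{h-1}\varphi(t,b).$$
If $t+b\ge h$, then $\varphi(t,b)\le\varphi(t,h-t)$. By Lemma 3.4, these terms sum to at most $dh\Lambda+\xi$.

Now average over $b=1,\dots,a$, and group the remaining terms by the value of $\tau=t+b<h$. By Lemma 3.4 again, their total over all $b$ is at most $d\Lambda h^2/2+h\xi$. Thus
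$$\log U_h\le\Lambda\Big(dh+\frac{ka}2+\frac{dh^2}{2a}\Big)+\Big(1+\frac ha\Big)\xi+\mathcal O(1).$$
The choice $a=\lceil h\sqrt{d/k}\rceil$ gives $\log U_h\le(d+\sqrt{dk})h\Lambda+\mathcal O(\log(h+2))$. Together with (i), this proves the claim.

**Part (iii).** Let $b=\lceil\sqrt h\rceil$, and split $Z$ into $\mathcal O(\rho^{-kb})$ classes according to $q_b$. Fix a class $Z'$ and a depth $t\le h$, and put $t'=\min\{t+b,h\}$. If $x,y\in Z'$ share a depth-$t$ node, Lemma 3.3 gives $\Delta_{\theta(y)}(x)=\mathcal O(\rho^{t'})$. By (1) with $d=0$, we get $N_{t'}(Z')\le cN_t(Z')$ for a constant $c$. Hence $U_h=\mathcal O(\rho^{-kb}c^{\lceil h/b\rceil})=e^{\mathcal O(\sqrt h)}$. ∎

**Theorem 3.6 (Regret Upper Bound).** Under Assumptions 2.1 and 2.2, for every sequence of weights, Flex-XAB satisfies
$$\mathbb E[R(T)]=\widetilde{\mathcal O}\big(T^{\frac{s+2}{s+3}}\big)\qquad\text{with }s=d+k/2.$$
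If Assumption 2.3 also holds, then one may take $s=s_+$ when $d>0$, and $\mathbb E[R(T)]\le T^{2/3}e^{\mathcal O(\sqrt{\log T})}$ when $d=0$.

*Proof.* The failure event of Lemma 3.1 contributes at most $1/2$, so we work on its complement. By Lemma 3.2,
$$|\mathcal A_{h+1}|\le K\sum_mN_h(Z_m(6\nu\rho^h)).$$
Choose an integer $q\ge0$ with $6\nu\le\rho^{-q}$. Each summand is at most $K^qU_{\max\{h-q,0\}}$ for the corresponding menu. Since $H=\mathcal O(\log T)$, Theorem 3.5 gives
$$|\mathcal A_h|\,n_h\le\Gamma\rho^{-(s+2)h}\qquad(h\le H).$$
Here $\Gamma$ is polylogarithmic in $T$, except in the Lipschitz case with $d=0$, where $s=0$ and $\Gamma=e^{\mathcal O(\sqrt{\log T})}$.

Put $\eta=(\Gamma/T)^{1/(s+3)}$. Phase $h<H$ costs at most $M\min\{\Gamma\rho^{-(s+2)h},T\rho^h\}$. Summing the two geometric series gives $\mathcal O(T\eta)$.

Phase $H$ is not run, so $\Gamma\rho^{-(s+2)H}>(1-\rho)\rho^HT$ and hence $\rho^H=\mathcal O(\eta)$. Each later action has gap $\mathcal O(\rho^H)$, by Lemma 3.2 if $H\ge1$ and trivially if $H=0$. The total regret is $\mathcal O(T\eta)$. ∎

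### 3.3 Lower Bound

We take $\mathcal X=[0,1]^D$, with the dyadic cubes of side $2^{-h}$ as depth-$h$ nodes. We allow any $\nu>0$, put $\rho=2^{-\beta}$, and consider two settings.

- *Smooth setting:* $\beta=2$, Assumption 2.1 holds, and $s=d+k/2$.
- *Lipschitz setting:* $\beta=1$, Assumption 2.3 holds, and $s=s_-$.

In both we assume $D\ge\max\{k,\beta s\}$. The condition $D\ge\beta s$ is necessary, since there are only $\rho^{-hD/\beta}$ nodes at depth $h$. The menus are arbitrary. The following construction is given in Appendix A.2.

**Lemma 3.7 (Hard Instances).** In either setting, after renumbering the clients, there are $w'\in W_2$ and constants $\gamma,A,C_0>0$ with the following property. For every sufficiently small $\varepsilon>0$ there exist

- a finite set $\mathcal J$ and weights $w_a\in W_1$ for $a\in\mathcal J$;
- disjoint sets $P_a$, $a\in\mathcal J$, of a common size $n\ge2$, and disjoint regions $Q_p\subset\mathcal X$ for $p\in\bigcup_aP_a$;
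- an instance with values in $[\frac14,\frac34]$ for each $v\in\prod_{a}(P_a\cup\{\varnothing\})$,

such that:

- (a) Every instance satisfies the smoothness assumption of the setting, and Assumption 2.2 with $C=C_0$.
- (b) Changing $v_a$ from $\varnothing$ to $p$ changes only $\mu_2$, only on $Q_p$, and by at most $\gamma A\varepsilon$.
- (c) If $v_a=p\in P_a$, then $\Delta_{w_a}\ge\gamma\varepsilon$ outside $Q_p$.
- (d) In every instance, $\Delta_{w'}\ge\gamma$ on every $Q_p$.
- (e) $n|\mathcal J|=\Omega(\varepsilon^{-s})$. In the Lipschitz setting with $d=0$, $n|\mathcal J|\ge e^{\Omega(\sqrt{\log(1/\varepsilon)})}$.

**Theorem 3.8 (Regret Lower Bound).** Consider either setting, with $C\ge C_0$ and $T$ sufficiently large. For every algorithm, even one with unlimited communication, there are an admissible instance and a sequence of weights for which
$$\mathbb E[R(T)]=\Omega\big(T^{\frac{s+2}{s+3}}\big).$$
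In the Lipschitz setting with $d=0$, the bound improves to $T^{2/3}e^{\Omega(\sqrt{\log T})}$. For weight-private algorithms, the same bounds hold with weights that are constant in time.

The proof uses the change of measure of Auer et al. (2002). It rests on the conflict described by Salgia et al. (2023): one client needs information that only another can collect.

*Proof.* Use Bernoulli rewards. Draw the $v_a$ independently, each equal to $\varnothing$ with probability $\frac12$ and otherwise uniform on $P_a$. Independently, draw $a_1,\dots,a_T$ i.i.d. uniformly from $\mathcal J$. Set $w_{1,t}=w_{a_t}$ and $w_{2,t}=w'$, and fix the other weights arbitrarily. It suffices to bound the expected regret $\bar R$ under this prior.

Let $T_p$ count the plays of client 2 in $Q_p$. By (d), $\sum_p\mathbb E[T_p]\le\bar R/\gamma$. Therefore
$$\sum_{a\in\mathcal J}\sum_{p\in P_a}\mathbb E[T_p\mid v_a=\varnothing]\le2\bar R/\gamma.\tag{4}$$

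Fix $t$, and let $\mathbb P_{a,p}$ be the law conditioned on $a_t=a$ and $v_a=p$. Consider everything determined before the rewards of round $t$, together with the other coordinates of $v$. Bernoulli laws with means $y,y'\in[\frac14,\frac34]$ have relative entropy at most $6(y-y')^2$. By (b) and the chain rule, the laws of these variables satisfy
$$\mathrm{KL}(\mathbb P_{a,\varnothing}\,\|\,\mathbb P_{a,p})\le6(\gamma A\varepsilon)^2\,\mathbb E[T_p\mid v_a=\varnothing].\tag{5}$$
The conditioning on $a_t$ can be dropped on the right because, given $v$, the actions of client 2 before round $t$ are independent of $a_t$.

Apply Pinsker's inequality and average over $a$ and $p\in P_a$. Disjointness of the $Q_p$, Jensen's inequality and (4) give
$$\frac1{n|\mathcal J|}\sum_{a}\sum_{p\in P_a}\mathbb P_{a,p}(x_{1,t}\in Q_p)\le\frac1n+\gamma A\varepsilon\sqrt{\frac{6\bar R}{\gamma\, n|\mathcal J|}} .\tag{6}$$
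If the last term is at most $\frac14$, the left side is at most $\frac34$. Then, by (c), client 1 has expected regret at least $\gamma\varepsilon/8$ in every round. Consequently
$$\bar R\ge\min\Big\{\frac{\gamma\varepsilon T}8,\ \frac{n|\mathcal J|}{96\gamma A^2\varepsilon^2}\Big\}.$$
Now use (e) with $\varepsilon=T^{-1/(s+3)}$. In the Lipschitz setting with $d=0$, take $\varepsilon=T^{-1/3}e^{c\sqrt{\log T}}$ for a small constant $c>0$.

For a weight-private algorithm, draw $a_1$ once and put $a_t=a_1$ for all $t$. Privacy supplies the independence used in (5), and the rest of the proof is unchanged. ∎

*Remark 3.9.* For the menus of Arabzadeh et al., the lower bound for changing weights holds even when all clients share one public value $\alpha_t$ in each round (see the end of Appendix A.2). For example, in the smooth setting with $d=0$, freeing $\alpha$ raises the regret from $\widetilde{\mathcal O}(T^{2/3})$ to $\widetilde\Theta(T^{5/7})$.

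### 3.4 Contextual Bandits

Consider now a single learner with a convex menu $W$ of dimension $k$. It sees $w_t\in W$, plays $x_t$, and observes a reward in $[0,1]$ with mean $\mu_{w_t}(x_t)$. Its regret is $\sum_t\Delta_{w_t}(x_t)$. This covers any reward function that is affine in a context ranging over a $k$-simplex.

**Theorem 3.10 (Affine Contexts).** For the single learner, the upper bounds of Theorem 3.6 are attainable, and the lower bounds of Theorem 3.8 for changing weights hold, with $\frac{s+2}{s+3}$ replaced by $\frac{s+1}{s+2}$ and $T^{2/3}$ replaced by $T^{1/2}$.

The proof is in Appendix A.3. For Lipschitz objectives, affine dependence on the context thus reduces the worst-case dimension $d+k$ of contextual zooming to at most $d+\sqrt{dk}$. When $d=0$, the regret is $T^{1/2+o(1)}$ for every fixed context dimension.

## 4 Conclusion

We have determined the minimax cost of leaving the personalisation parameter free in the federated $\mathcal X$-armed bandit. Under local smoothness, each degree of freedom in the weights costs exactly half a dimension. For Lipschitz objectives, all scales of the weight share a single near-optimality budget, and the cost grows only like $\sqrt{dk}$.

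One case remains open. For Lipschitz objectives with $k\ge2$ and $0<d<k/2$, our bounds on $s$ differ by less than $d/2$ but do not coincide. We have also not optimised the dependence on $M$.

## A Supplementary Proofs

### A.1 Proofs of Lemmas 3.1 and 3.2

Each estimate averages fresh rewards at a point chosen beforehand. By Hoeffding's inequality, conditionally on the past, it fails with probability at most $2(2MT)^{-2}$. There are at most $MT$ estimates, so a union bound proves Lemma 3.1.

For Lemma 3.2, fix $w\in W$ and a maximiser of $\mu_w$. Let $\mathcal P^*_h$ be the depth-$h$ node containing it. If $\mathcal P_h^*\in\mathcal A_h$, Assumption 2.1 and the good event give
$$\hat\mu_w(\mathcal P_h^*)\ge\max\mu_w-2\nu\rho^h,\qquad \max_{\mathcal P\in\mathcal A_h}\hat\mu_w(\mathcal P)\le\max\mu_w+\nu\rho^h.$$
So $\mathcal P_h^*$ survives, and by induction $\mathcal P_h^*\in\mathcal A_h$ in every phase. If $\mathcal P$ and $w$ satisfy (2), then
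$$\mu_w(x_{\mathcal P})\ge\hat\mu_w(\mathcal P^*_h)-4\nu\rho^h\ge\max\mu_w-6\nu\rho^h.\qquad∎$$

### A.2 Proof of Lemma 3.7

We construct functions on $\mathbb R^D$ and rescale them at the end. All constants are independent of $\varepsilon$ and $v$. Put
$$\sigma=\min\{1,\beta s/k\},\qquad d_0=\beta s-k\sigma\in[0,D-k].$$
In both settings,
$$s=d+\frac{k\sigma}{1+\sigma}.\tag{7}$$
Indeed, either $\sigma=1$ and $s=d+k/2$, or $\sigma=s/k$ and $s^2=d(s+k)$. In the smooth setting we always have $\sigma=1$. We call the case $\beta=1$, $d=0$ *degenerate*. It is the only case with $\sigma=0$.

**Step 1: a convex function with Cantor curvature.** Let $l_j=2^{-j/\sigma}$, or $l_j=2^{-j(j+1)/2}$ in the degenerate case. The level-$0$ intervals are $[a,a+1]$ for $a\in\mathbb Z$. Each level-$j$ interval contains two level-$(j+1)$ intervals of length $l_{j+1}$, one at each end. List the level-$j$ intervals from left to right as $I_{j,a}$, $a\in\mathbb Z$, with $I_{j,0}$ starting at $0$.

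Let $E=\bigcap_j\bigcup_aI_{j,a}$. Let $\chi$ be the associated Cantor function, that is, the continuous nondecreasing function mapping each $I_{j,a}$ onto $[a2^{-j},(a+1)2^{-j}]$. It is constant on the gaps of $E$, and $\chi(E)=\mathbb R$. If $\sigma=1$, then $E=\mathbb R$ and $\chi(u)=u$.

Put $F(u)=\int_0^u\chi$ and $\varepsilon_j=2^{-j}l_j$. We always have $\varepsilon_j^{1/\beta}\le l_j$. Outside the degenerate case, $\varepsilon_j/\varepsilon_{j+1}$ is constant, and (7) gives
$$2^{-jk}=\varepsilon_j^{\,s-d}.\tag{8}$$

For $\vartheta\in\mathbb R$, choose $u_\vartheta\in E$ with $\chi(u_\vartheta)=\vartheta$. The function $\vartheta u-F(u)$ is maximised at $u_\vartheta$, and its gap is $B_\vartheta(u)=\int_{u_\vartheta}^u(\chi-\vartheta)$. For every $j\ge0$,
$$B_\vartheta(u)\le\varepsilon_j\quad\text{if }u\in I_{j,a}\text{ and }\vartheta\in\chi(I_{j,a}),\tag{9}$$
$$B_\vartheta(u)\ge\varepsilon_j\big(2^j|\chi(u)-\vartheta|-2\big)\quad\text{for all }u.\tag{10}$$
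For (9), take $u_\vartheta\in I_{j,a}$. For (10), by symmetry we may suppose that $\chi(u)-\vartheta>2^{1-j}$. Take the largest $a$ with $(a+1)2^{-j}<\chi(u)$. Then $I_{j,a}$ lies between $u_\vartheta$ and $u$, and on it the integrand is at least $\chi(u)-\vartheta-2^{1-j}$.

**Step 2: the base family.** Let $S_i=E$ for $i\le k$. For $i>k$, let $S_i=\{0\}$ if $d_0=0$. If $d_0>0$, let $S_i$ be the part in $[0,1]$ of the set from Step 1 with $\sigma$ replaced by $d_0/(D-k)$. The covering and packing numbers of $\prod_{i>k}S_i$ at a scale $r\le1$ are then of order $r^{-d_0}$. Outside the degenerate case, those of $E\cap I_{j,a}$ at a scale $r\le l_j$ are of order $(l_j/r)^\sigma=2^{-j}r^{-\sigma}$.

Put $S=\prod_iS_i$. For $\theta\in\mathbb R^k$, define
$$\phi_\theta(x)=\sum_{i\le k}\big(\theta_ix_i-F(x_i)\big)-\sum_{i\le D}\operatorname{dist}(x_i,S_i)^\beta .$$
Its gap is
$$G_\theta(x)=\sum_{i\le k}B_{\theta_i}(x_i)+\sum_{i\le D}\operatorname{dist}(x_i,S_i)^\beta.$$

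*Claim.* For each constant $c$, uniformly in $\theta\in\mathbb R^k$ and $\eta\in(0,1]$, the set $\{G_\theta\le c\eta\}$ is covered by $\mathcal O(\eta^{-d})$ cubes of side $\eta^{1/\beta}$.

To prove this, choose $j$ with $\varepsilon_{j+1}<\eta\le\varepsilon_j$. A point $x$ of the set lies within $\mathcal O(\eta^{1/\beta})=\mathcal O(l_j)$ of some $y\in S$. For $i\le k$, (10) gives $|\chi(x_i)-\theta_i|=\mathcal O(2^{-j})$. The same holds for $y_i$, since $\chi$ changes by $\mathcal O(2^{-j})$ over a distance $\mathcal O(l_j)$. So $y_i$ lies in one of $\mathcal O(1)$ level-$j$ intervals determined by $\theta_i$.

Outside the degenerate case, the number of cubes needed is therefore
$$\mathcal O\big(2^{-jk}\eta^{-(k\sigma+d_0)/\beta}\big)=\mathcal O(2^{-jk}\eta^{-s})=\mathcal O(\eta^{-d}),$$
by (8). In the degenerate case, $E\cap I_{j,a}$ is covered by four intervals of length $l_{j+2}=\varepsilon_{j+1}/2<\eta$, so $\mathcal O(1)$ cubes suffice. This proves the claim.

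**Step 3: embedding the menus.** Number the clients so that $\dim W_1=k$. All points of the relative interior of $W_1$ have the same support, and this support has at least two elements because $k\ge1$. We may therefore assume that it contains client 2. Choose any $w'\in W_2$, and a point $w^0\ne w'$ in the relative interior of $W_1$.

Choose a linear map $\Pi:\mathbb R^M\to\mathbb R^k$ that is bijective on the direction space of $W_1$ and has $(\Pi(w'-w^0))_1>0$. A generic map has these properties, up to sign. Put $\theta[w]=\lambda\Pi(w-w^0)$. For a large enough constant $\lambda$:

- $\theta[w']_1\ge6$;
- each point of $[0,1]^k$ equals $\theta[w]$ for some $w\in W_1$ with $w(2)\ge\omega:=w^0(2)/2$.

**Step 4: locations of the bumps.** Let $\varepsilon\le\varepsilon_1$, and choose $j\ge1$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. For $a\in\{0,\dots,2^j-1\}^k$, put $\theta_a=2^{-j}(a+\frac12\mathbf 1)$. Let $w_a\in W_1$ be the weight with $\theta[w_a]=\theta_a$. Put
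$$S(a)=\{x\in S:x_i\in I_{j,a_i}\text{ for all }i\le k\},\qquad n=\lceil2\varepsilon^{-d}\rceil,\qquad\delta=\kappa\varepsilon^{1/\beta}.$$
For a small constant $\kappa<\frac12$ and a large constant $A_0$, there is a set $P_a\subset S(a)$ of $n$ points, at mutual sup-distance greater than $2\delta$, on which $G_{\theta_a}\le A_0\varepsilon$. We check the two cases.

- Outside the degenerate case, (9) gives $G_{\theta_a}\le k\varepsilon_j=\mathcal O(\varepsilon)$ on all of $S(a)$. By (8), the relevant packing number of $S(a)$ is at least a constant times $2^{-jk}\delta^{-\beta s}\ge\kappa^{-\beta s}\varepsilon^{-d}$. This exceeds $n$ for small $\kappa$, since $s>0$.
- In the degenerate case, $n=2$. Take the point whose first $k$ coordinates are the left endpoints of the middle gaps of the $I_{j,a_i}$, and the point given by the right endpoints. Both have $G_{\theta_a}=0$. Their distance is $l_j-2l_{j+1}\ge l_j/2\ge\varepsilon>2\delta$.

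Put $A=(A_0+1)/\omega$, and assume $A\varepsilon\le1$. Let $\mathcal J$ consist of those $a$ whose coordinates are all multiples of $\lceil A\rceil+4$. Then $|\mathcal J|=\Omega(2^{jk})$. Property (e) follows from (8), or from $j\ge\sqrt{2\log_2(1/\varepsilon)}-4$ in the degenerate case.

Let $Q_p$ be the closed sup-norm ball of radius $\delta$ around $p$. Since $\delta\le l_j$,
$$|\chi(x_i)-\theta_{a,i}|\le\tfrac32\,2^{-j}\qquad(p\in P_a,\ x\in Q_p,\ i\le k).\tag{11}$$
Hence the cubes $Q_p$, for $p\in\bigcup_{a\in\mathcal J}P_a$, are disjoint. Moreover, (10) and (11) give
$$G_{\theta_a}\ge A\varepsilon\ \text{ on }Q_p\qquad(p\in P_b;\ a,b\in\mathcal J,\ a\ne b).\tag{12}$$

**Step 5: the instances.** Define
$$\psi_p(x)=A\varepsilon\Big(1-\delta^{-\beta}\sum_{i\le D}|x_i-p_i|^\beta\Big),\qquad
f^v_w=\phi_{\theta[w]}+w(2)\max\Big\{0,\max_{a:\,v_a\ne\varnothing}\psi_{v_a}\Big\}.$$
Note that $\psi_p\le0$ outside $Q_p$. Choose a fixed cube that contains $[-1,2]^D$ and the maximisers of $\phi_{\theta[w]}$ for all probability vectors $w$. It contains every $Q_p$, so each $f_w^v$ attains its maximum over $\mathbb R^D$ there.

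Identify this cube with $\mathcal X$ by rescaling, and set $\mu_m=\frac12+\gamma f^v_{e_m}$. For a small constant $\gamma$, these values lie in $[\frac14,\frac34]$. Since $f_w^v$ is affine in $w$, we have $\mu_w=\frac12+\gamma f_w^v$. Thus $\Delta_w=\gamma G^v_w$, where $G_w^v$ is the gap of $f_w^v$. Also,
$$|G^v_w-G_{\theta[w]}|\le A\varepsilon.\tag{13}$$

Property (b) is immediate. If $v_a=p$, then
$$f^v_{w_a}(p)\ge\max\phi_{\theta_a}-A_0\varepsilon+\omega A\varepsilon=\max\phi_{\theta_a}+\varepsilon.$$
Outside $Q_p$, (12) gives $f^v_{w_a}\le\max\phi_{\theta_a}$. This proves (c).

On any $Q_p$ we have $\chi(x_1)\le2$, so (10) at level $0$ gives $G_{\theta[w']}\ge2$. With (13), this proves (d).

**Step 6: smoothness.** If $\beta=1$, the functions $f_w^v$ are uniformly Lipschitz on the cube, because $\varepsilon/\delta$ is constant. So Assumption 2.3 holds for small $\gamma$.

If $\beta=2$, then $f_w^v(x)+c|x|^2$ is convex for some constant $c$. This holds because $F(u)=u^2/2$, while the negative squared distances and the bump term are maxima of quadratics with bounded second derivatives. Apply convexity at $x=\frac23y+\frac13(3x-2y)$, and use $G_w^v(3x-2y)\ge0$. This gives
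$$G^v_w(y)\le\tfrac32G^v_w(x)+3c|x-y|^2\le G^v_w(x)+\max\{G^v_w(x),\,6c|x-y|^2\}.$$
So Assumption 2.1 holds for small $\gamma$.

**Step 7: near-optimality dimension.** Fix any probability vector $w$, and put $\theta=\theta[w]$ and $\eta=\rho^h$. It suffices to cover $Y=\{G_w^v\le\eta/\gamma\}$ by $\mathcal O(\eta^{-d})$ cubes of side $\eta^{1/\beta}=2^{-h}$. If $\eta\ge\varepsilon$, this follows from (13) and the claim in Step 2.

Suppose that $\eta<\varepsilon$. Then $G_\theta=\mathcal O(\varepsilon_j)$ on $Y$. By (10) and (11), $Y$ meets only $\mathcal O(1)$ of the cubes $Q_{v_a}$. The function $f_w^v$ is the maximum of $\phi_\theta$ and the functions $\phi_\theta+w(2)\psi_{v_a}$. Each point of $Y$ is therefore $(\eta/\gamma)$-optimal for $\phi_\theta$, or for one of $\mathcal O(1)$ functions $\phi_\theta+w(2)\psi_p$ with $p\in S$. By the claim, it remains to show that the gap of each such function dominates $G_{\theta'}$ for some $\theta'$.

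Put $\zeta=w(2)A\varepsilon\delta^{-\beta}$. For $i\le k$, the concave function $\theta_iu-F(u)-\zeta|u-p_i|^\beta$ has a maximiser $u_i\in E$. For $\beta=2$ this holds because $E=\mathbb R$. For $\beta=1$ it holds because $p_i\in E$, so the function is affine on every gap of $E$. Put $\theta_i'=\chi(u_i)$ for $i\le k$, and $u_i=p_i$ for $i>k$. Then
$$\phi_\theta(x)+w(2)\psi_p(x)=\phi_{\theta'}(x)+\Big[\sum_{i\le k}(\theta_i-\theta_i')x_i-\zeta\sum_{i\le D}|x_i-p_i|^\beta\Big]+w(2)A\varepsilon .$$
The point $(u_1,\dots,u_D)$ maximises $\phi_{\theta'}$. By the first-order conditions for the $u_i$, it also maximises the concave function in brackets. The gap of the sum is therefore at least $G_{\theta'}$. This proves (a). ∎

**A common personalisation level.** For Remark 3.9, let $w^0$ and $w'$ be the weights of clients 1 and 2 at $\alpha=\frac12$. The weights $w_a$ correspond to levels $\alpha_a=\frac12+\mathcal O(1/\lambda)$. At level $\alpha_a$, the weight of client 2 has image $\theta[w']+\mathcal O(1)$, uniformly in $\lambda$. Its first coordinate is at least $6$ when $\lambda$ is large. Thus (d) holds for all these weights, and the proof of Theorem 3.8 applies with $\alpha_t=\alpha_{a_t}$.

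### A.3 Proof of Theorem 3.10

**Upper bound.** Let $H=\lceil\log T/\log(1/\rho)\rceil$. For each node $\mathcal P$ of depth at most $H$, keep a ridge estimate of $(\mu_m(x_{\mathcal P}))_{m\in[M]}$. Its design matrix is $V_{\mathcal P}=I+\sum w_tw_t^\top$, summed over the past rounds in which $\mathcal P$ was selected.

We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). The first states that, for a given node and with probability at least $1-\delta$, at all times and for all $w$,
$$|\hat\mu_w(\mathcal P)-\mu_w(x_{\mathcal P})|\le b\|w\|_{V_{\mathcal P}^{-1}},\qquad b=\sqrt{M\log((1+T)/\delta)}+\sqrt M .$$
The second states that $\sum\|w_t\|^2_{V_{\mathcal P}^{-1}}\le2M\log(1+T)$, where the sum is over the rounds in which $\mathcal P$ is selected. Take $\delta=1/(TK^{H+1})$. Then $b=\mathcal O(\sqrt{\log T})$, and the confidence bounds hold for all nodes with probability at least $1-1/T$.

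In round $t$, start from $\mathcal B_0=\{\mathcal X\}$ and proceed through $h=0,\dots,H-1$.

- If some $\mathcal P\in\mathcal B_h$ has $b\|w_t\|_{V_{\mathcal P}^{-1}}>\nu\rho^h$, select it, play $x_{\mathcal P}$, and end the round.
- Otherwise, apply test (2) within $\mathcal B_h$ with $w=w_t$. Let $\mathcal B_{h+1}$ consist of the children of the nodes that pass.

If depth $H$ is reached, select any node of $\mathcal B_H$.

As in Lemma 3.2, a node that passes at depth $h$ has $\Delta_{w_t}(x_{\mathcal P})\le6\nu\rho^h$. By Assumption 2.1, a selection at depth $h$ therefore costs $\mathcal O(\rho^h)$. Each node of depth $h<H$ is selected $\mathcal O(\rho^{-2h}\log^2T)$ times. The number of distinct nodes selected at that depth is bounded by Theorem 3.5, exactly as in Theorem 3.6.

With $\Gamma$ of the same form as there, depth $h<H$ costs $\mathcal O(\min\{\Gamma\rho^{-(s+1)h},T\rho^h\})$, and depth $H$ costs $\mathcal O(1)$. The sum is $\mathcal O(\Gamma^{1/(s+2)}T^{(s+1)/(s+2)})$.

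**Lower bound.** Apply Lemma 3.7 with every menu equal to $W$. Follow the proof of Theorem 3.8, letting $T_p$ count the learner's own plays in $Q_p$. Inequality (5) still holds by (b). Since $\sum_pT_p\le T$, we may replace $\bar R/\gamma$ by $T$ in (4) and (6). Hence
$$\bar R\ge\frac{\gamma\varepsilon T}8\qquad\text{whenever}\qquad T\le\frac{n|\mathcal J|}{96\gamma^2A^2\varepsilon^2}.$$
By (e), this condition holds for $\varepsilon=cT^{-1/(s+2)}$ with a small constant $c>0$. In the Lipschitz setting with $d=0$, it holds for $\varepsilon=T^{-1/2}e^{c\sqrt{\log T}}$ and large $T$. ∎
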